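# Sufficient Decrease of Order Five Is the Threshold for Convergence of Constant-Step Descent on Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright's block-coordinate relaxation method accepts a step $d$ when the objective drops by $|d|^3$, and its accumulation points are known to be critical. We ask when the iterates converge, with the cube replaced by a general power $|d|^p$. For constant-step gradient descent on a real-analytic function, we prove that every run that passes this test and has an accumulation point converges if $p<5$. We construct an analytic example with $p=5$ whose iterates accumulate on a circle. The convergence result extends to $\ell_1$ regularization at a nondegenerate accumulation point. With two alternating, overlapping relaxation sets, convergence can fail for every $p>2$, including $p=3$, on a polynomial and from an open set of starting points.

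**Key words.** sufficient decrease, convergence of iterates, block-coordinate relaxation, Lipschitz stratification

**AMS subject classifications.** 65K05, 90C26, 32B20

## 1. Introduction.

We consider the problem
$$\min_{x\in\mathbf R^n}\ \phi_\tau(x):=f(x)+\tau P(x),\qquad P(x)=\sum_{i\in\mathcal I}|x_i|, \tag{1.1}$$
where $f$ is real analytic in the region of interest, $\tau>0$, and the index set $\mathcal I$ may be empty. Algorithm 1 of Wright [18] chooses a relaxation set $Q_k\subset Q=\{1,\dots,n\}$ and a damping parameter $\mu_k$. Its step $d^k$ minimizes
$$\nabla f(x^k)^Td+\frac{\mu_k}{2}|d|^2+\tau P(x^k+d) \tag{1.2}$$
over vectors supported on $Q_k$. The step is accepted if
$$\phi_\tau(x^k)-\phi_\tau(x^k+d^k)\ge |d^k|^p, \tag{1.3}$$
with $p=3$. An enhanced step may then replace $d^k$, but we do not use this option. A *run of order $p$* is a sequence $x^{k+1}=x^k+d^k$ whose steps solve (1.2) and satisfy (1.3). For $P=0$, $Q_k=Q$ and $\mu_k=\mu$, it is gradient descent with step size $1/\mu$.

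If every coordinate is relaxed at bounded intervals, accumulation points of the algorithm are critical [18, Theorem 3.4]. Convergence of the sequence is an assumption in [18, Theorem 3.7]. We study when criticality can be improved to convergence, and how far the test can be weakened, for runs with constant damping.

- If $Q_k=Q$ and $p<5$, a run with a nondegenerate accumulation point converges and eventually stays on the active manifold (Theorem 3.7). Nondegeneracy is automatic when $P=0$.
- The exponent is sharp. A run of order 5 with $Q_k=Q$ and $P=0$ can accumulate on a circle (Theorem 4.1).
- Full relaxation cannot be dropped. With two alternating, overlapping relaxation sets, convergence can fail for every $p>2$ (Theorem 4.2). Thus the conclusion of [18, Theorem 3.4] cannot be improved to convergence, even for polynomials.

When $2\mu$ exceeds the Lipschitz constant of $\nabla f$, quadratic decrease is automatic. The algorithm does not enforce this inequality, and without it the iterates may have infinite length. For example, $f(x)=x^2-x^4$ and $\mu=1$ give $x^{k+1}=-x^k+4(x^k)^3$. For any $p>4$, a small nonzero start yields a run of order $p$ with $|d^k|\asymp k^{-1/2}$. We therefore bound the diameter of a run without bounding its length.

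### 1.1. Related Work.

Absil, Mahony and Andrews [1] derive convergence of descent methods from Łojasiewicz's inequality [10]. Their argument is extended to nonsmooth and block methods in [2, 3, 5]. For constant steps these results require decrease of order two, and they yield finite length. The nonconvergent block iterations of Powell [16] and Bolte and Pauwels [4] use exact minimization and functions that are not analytic.

Our difficult runs lie at the "edge of stability," where the iterates oscillate about a slowly moving center [7, 17]. MacDonald et al. [11] prove convergence there for a class of least-squares problems with a hypersurface of minimizers. We assume descent, but place no condition on the Hessian or the critical set. Midpoint coordinates come from this literature, and the two-step function (3.1) is of a kind long used for symmetric iterations [12].

Lipschitz stratifications are due to Mostowski [13] and Parusiński [14, 15]. The idea of using them to bound the diameter of an optimization sequence appears in work of Lai and Song [9] on subgradient methods; see also [6].

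### 1.2. Outline.

Section 2 constructs vector fields adapted to the level sets of an analytic function. Section 3 uses them to prove convergence. Section 4 contains the examples. One geometric proof is deferred to Appendix A.

We write $A\lesssim B$ for $A\le CB$, where $C$ depends only on the fixed problem data. The Lipschitz constant of a map $W$ is $\operatorname{Lip}W$.

## 2. Vector Fields Adapted to Level Sets.

### 2.1. Definable Sets and Stratifications.

"Definable" means globally subanalytic. We use the following standard facts [8].

- Points can be chosen definably from a definable family of nonempty sets.
- In a definable family of subsets of $\mathbf R$, the number of components is bounded.
- In a definable family of functions of one variable, each function is $C^1$ and monotone on boundedly many pieces.
- A bounded definable curve has a Puiseux expansion.

**Lemma 2.1.** *Let $Y$ range over a definable family of bounded sets. There is $N$ with the following property. If $\ell$ is a linear functional and $|\ell(\zeta')|\le\alpha|\zeta'|$ almost everywhere along each definable curve $\zeta$ in $Y$, then $\ell(Y)$ is a union of at most $N$ intervals or points, of total length at most $N\alpha\operatorname{diam}Y$.*

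*Proof.* The sets $\ell(Y)$ form a definable family. Choose $\zeta(s)\in Y$ definably with $\ell(\zeta(s))=s$. Its coordinates have boundedly many monotone pieces, so $\int|\zeta'|\lesssim\operatorname{diam}Y$. Now integrate $1=\ell(\zeta')\le\alpha|\zeta'|$. □

**Theorem 2.2** (Parusiński [14, 15]). *Consider finitely many compact subanalytic subsets of a closed ball, one of them a single point. The ball has a finite partition into subanalytic $C^1$ manifolds, called strata, such that each given set is a union of strata and the following holds. The union $S^j$ of the strata of dimension at most $j$ is closed. If $S^{j-1}\subset K\subset S^j$ and $K$ is compact, then every $L$-Lipschitz vector field on $K$ tangent to the strata extends to a $CL$-Lipschitz field on the ball tangent to the strata. The constant $C$ depends only on the partition.*

### 2.2. Fields at a Given Level.

Let $F(y,u)$ be analytic near $0\in\mathbf R^n\times\mathbf R^n$, with $F(0)=0$. Put $m=2n+1$, write $z=(y,u,s)\in\mathbf R^m$, and identify $y$ with $(y,0,0)$. Let $B$ be a small open ball about $0$ in $\mathbf R^m$. A *level* is a number $c$ with $0<|c|<c_0$.

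We partition the pairs $(z,c)$ into finitely many definable $C^1$ strata, so that each of the sets
$$\{s=F(y,u)-c\},\qquad\{s=0\},\qquad\{u=0,\ s=0\} \tag{2.1}$$
is a union of strata. Given such a partition, define
$$X_c^j=\{z\in B:(z,c)\text{ lies in a stratum of dimension at most }j+1\}$$
and $D_j(z,c)=\operatorname{dist}(z,X_c^j)$. Let $T(z,c)$ be the space of vectors $\zeta$ such that $(\zeta,0)$ is tangent to the stratum at $(z,c)$.

For $\sigma\in\{0,1\}$, a *$\sigma$-field at level $c$* is a Lipschitz map $W:B\to\mathbf R^m$ such that $(W(z),\sigma)$ is tangent to the stratum at $(z,c)$ for all $z$.

**Lemma 2.3.** *The ball $B$, the number $c_0>0$ and the partition can be chosen so that, for some $\delta_0>0$ and all levels $c$:*

1. *Each $X^j_c$ is closed in $B$, $0\in X_c^0$, $D_{-1}=\infty$ and $D_m=0$.*
2. *There is a 1-field with $\sup|W|+\operatorname{Lip}W\lesssim1/|c|$.*
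3. *If $z\in\frac12B\cap(X_c^j\setminus X_c^{j-1})$ and $\zeta\in T(z,c)$, there is a 0-field with $W(z)=\zeta$ and $\operatorname{Lip}W\lesssim|\zeta|/D_{j-1}(z,c)$.*
4. *The shortest vector $\nu(z,c)$ with $(\nu,1)$ tangent to the stratum satisfies $|\nu|\lesssim|c|^{\delta_0-1}$.*

The proof is in Appendix A. We take nearest points in $X_c^j$ only from points of $\frac14B$. These nearest points exist and lie in $\frac12B$ by part 1.

Part 3 has two consequences. Let $z$ be as in that part, and let $z'\in X_c^j\cap\frac12B$ satisfy $|z'-z|\le D_{j-1}(z,c)/2$. Extending a tangent vector from $z'$ and evaluating at $z$ gives
$$\operatorname{dist}(\zeta,T(z,c))\lesssim\frac{|z'-z|}{D_{j-1}(z,c)}|\zeta|\qquad\text{for }\zeta\in T(z',c). \tag{2.2}$$
Next, for any 1-field $W$, the vector $\nu(z,c)$ is the component of $W(z)$ orthogonal to $T(z,c)$. Subtracting an extension of the other component gives a 1-field $\widetilde W$ with
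$$\widetilde W(z)=\nu(z,c),\qquad \operatorname{Lip}\widetilde W\lesssim\operatorname{Lip}W+\frac{|W(z)|}{D_{j-1}(z,c)}. \tag{2.3}$$

**Lemma 2.4.** *For small $(y,u,c)$, every $\sigma$-field $W$ at level $c$ satisfies*
$$|\langle W(y),\nabla_yF(y,u)\rangle-\sigma|\lesssim\operatorname{Lip}W\,\big(|F(y,u)-c|+|u|\,|\nabla F(y,u)|\big).$$

*Proof.* Put $z=(y,u,F(y,u)-c)$. Tangency to the first set in (2.1) gives
$$W_s(z)=\langle (W_y,W_u)(z),\nabla F\rangle-\sigma .$$
Tangency to the second gives $W_s(y,u,0)=0$, so $|W_s(z)|\le\operatorname{Lip}W\,|F-c|$. Tangency to the third gives $W_u(y)=0$. Finally, $|W(z)-W(y)|\le\operatorname{Lip}W\,(|u|+|F-c|)$. □

## 3. Convergence for Exponents Below Five.

The main work is the following local estimate.

**Proposition 3.1.** *Let $f$ be analytic near $0$, with $f(0)=0$ and $\nabla f(0)=0$. Let $4<p<5$ and $\gamma>0$. There are a ball $U$ about $0$ and $\delta>0$ with the following property. Every finite sequence in $U$ satisfying*
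$$x^{k+1}=x^k-\nabla f(x^k),\qquad f(x^k)-f(x^{k+1})\ge\gamma|\nabla f(x^k)|^p,\qquad f(x^k)\ge0$$
*has diameter $\lesssim f(x^0)^\delta$.*

The proof treats separately each stage on which $f(x^k)\asymp R^2$. Such a stage lasts $O(R^{2-p})$ iterations. We bound its squared diameter, up to logarithms, by the sum of a cost over its iterations. Oscillation costs $O(R^3)$ per iteration, giving $R^{5-p}$ in total. The main remaining cost is the size of a modified objective $e$, which we control in Subsection 3.3.

### 3.1. Technical Results.

We shrink $U$ whenever needed. Define
$$g_k=\nabla f(x^k),\quad r_k=|g_k|,\quad\rho_k=f(x^k),\quad u_k=g_k/2,\quad y_k=x^k-u_k,\quad v_k=g_k+g_{k+1}.$$
Every step has length $O(\rho_0^{1/p})$. It therefore suffices to bound the diameter of the midpoints $y_k$, omitting the last two indices. Put
$$F(y,u)=f(y+u)+f(y-u)-2|u|^2, \tag{3.1}$$
and let $F_k=F(y_k,u_k)$ and $e_k=4f(y_k)-F_k$. Direct calculation gives
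$$y_{k+1}-y_k=-\tfrac12v_k,\qquad\nabla F(y_k,u_k)=(v_k,-v_k),\qquad F_k=\rho_k+\rho_{k+1}-\tfrac12r_k^2. \tag{3.2}$$

**Lemma 3.2.** *There is $\beta\in(1,3/2]$ such that*
$$\big|e_{k+1}-e_k+\tfrac12|v_k|^2\big|\le\tfrac14|v_k|^2+Cr_k^4, \tag{3.3}$$
$$e_k=F_k+\rho_k-\rho_{k+1}+O(r_k^3)=2\rho_k-\tfrac12r_k^2+O(r_k^3), \tag{3.4}$$
$$|e_k|\lesssim(|v_k|+r_k^2)^\beta. \tag{3.5}$$

*Proof.* Write $H=\nabla^2f(0)$ and drop the index $k$ where possible. We have $x^{k+2}=x^k-v$ and $\nabla f(y)=v/2+O(r^2)$. Taylor's theorem and (3.2) give
$$\begin{aligned}
F_{k+1}-F_k&=-\tfrac12|v|^2+\tfrac12v^THv+o(|v|^2),\\
4f(y_{k+1})-4f(y_k)&=-|v|^2+\tfrac12v^THv+o(|v|^2)+O(r^2|v|),
\end{aligned}$$
where $o(\cdot)$ refers to shrinking $U$. Subtraction yields (3.3).

Since $F$ is even in $u$,
$$F_k-2f(y)=\tfrac12\langle u,\nabla_uF\rangle+O(r^4)=-\tfrac12\langle u,v\rangle+O(r^4).$$
The trapezoidal rule gives $\rho_k-\rho_{k+1}=\langle u,v\rangle+O(r^3)$, and (3.4) follows. The same display gives $|e_k|\lesssim|f(y)|+r|v|+r^4$. Łojasiewicz's inequality states that $|f|\lesssim|\nabla f|^\beta$ near $0$ for some $\beta>1$. Reducing $\beta$ if necessary, we obtain (3.5). □

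*The terminal phase.* Suppose that $e_k\le-\rho_k$. Then $r_k^2\lesssim|e_k|$ by (3.4), so (3.5) makes $r_k^2$ at most an arbitrarily small multiple of $|v_k|$. Hence
$$e_{k+1}\le e_k-|v_k|^2/8,\qquad|e_k|\lesssim|v_k|^\beta.$$
In particular, the condition $e_k\le-\rho_k$ persists. With $\alpha=1-1/\beta$, we have
$$|e_{k+1}|^\alpha-|e_k|^\alpha\ge\big(|e_k|+|v_k|^2/8\big)^\alpha-|e_k|^\alpha\gtrsim|v_k|.$$
As $|e_k|\lesssim\rho_0^{2/p}$, the midpoints in this phase have total length $O(\rho_0^{2\alpha/p})$.

*Stages.* Divide the earlier indices into stages on which $R^2/4<\rho_k\le R^2$, with $R$ a power of two. Fix one stage and let $I_R$ be the real interval it spans. We may assume that $R$ is as small as we wish.

Interpolate $y_k,e_k,\rho_k$ linearly to functions $y,e,\rho$ on $I_R$, and put $v=v_k$ on $(k,k+1)$. Lemma 3.2 and the bound $|v_k|\lesssim r_k$ give
$$r_k+|v_k|\lesssim R,\qquad|e|\lesssim R^2,\qquad e'\le-\tfrac14|v|^2+CR^4. \tag{3.6}$$
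Thus $\int_{I_R}|v|^2\lesssim R^2+R^4|I_R|$.

By sufficient decrease, only $O(R^{2-p})$ indices of the stage have $r_k^2\ge\rho_k$. At the others, $e_k\ge\rho_k$, so $|v_k|\gtrsim R^{2/\beta}$ by (3.5). Therefore
$$|I_R|\lesssim R^{2-p}+R^{-4/\beta}(R^2+R^4|I_R|).$$
Since $\beta>1$ and $p>4$, it follows that
$$|I_R|\lesssim R^{-3+2\varepsilon},\qquad\varepsilon:=(5-p)/2\in(0,\tfrac12). \tag{3.7}$$

Apply Section 2 to the function (3.1). For an interval $I\subset I_R$, define the cost
$$K_c(I)=\int_I\big(|e-c|+|\rho'|+R^3+R|v|\big)\,dt.$$
Lemma 2.4 and (3.2)–(3.4) show that every $\sigma$-field at level $c$ satisfies
$$\Big|\int_I\langle W(y),dy\rangle+\frac\sigma2|I|\Big|\lesssim\operatorname{Lip}W\cdot K_c(I). \tag{3.8}$$
Here interpolation adds only $O(|v|^2+R^4)=O(R|v|+R^3)$ to the cost per unit time.

Suppose that $|e-c|\le b$ on $I$, where $b\ge R^3$. Then $\int_I|v|^2\lesssim b+R^4|I|$ by (3.6). Using $R|v|\le b+R^2|v|^2/b$, we obtain
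$$K_c(I)\lesssim b|I|+R^2. \tag{3.9}$$

### 3.2. Quadratic Variation.

Put $\lambda=\log(1/R)$. Let $V(I)$ be the supremum of $\sum_i|y(t_{i+1})-y(t_i)|^2$ over partitions of $I=[a,a']$. This quantity is finite and superadditive in $I$.

We use an argument of Young [19]. Replace the integral in (3.8) by its left Riemann sum at the vertices of the polygonal path. Then repeatedly delete alternate interior partition points. Each operation changes the sum by at most $\operatorname{Lip}W\cdot V(I)$, and there are $O(\lambda)$ operations by (3.7). Hence
$$\Big|\langle W(y(a)),y(a')-y(a)\rangle+\frac\sigma2|I|\Big|\lesssim\operatorname{Lip}W\,\big(K_c(I)+\lambda V(I)\big). \tag{3.10}$$

**Lemma 3.3.** *For every small level $c$ and every interval $I\subset I_R$, we have $V(I)\lesssim\lambda^{2m}K_c(I)$.*

*Proof.* Fix a small constant $\theta>0$ and write $\Delta=\operatorname{diam}y(I)$. Call $I$ *$j$-small* if
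$$\Delta\le(\theta/\lambda)\,D_{j-1}(y(t),c)\qquad\text{for all }t\in I.$$
Every interval is 0-small. We show, by downward induction from $j=m$, that $j$-small intervals satisfy $V(I)\lesssim\lambda^{2(m-j)}K_c(I)$. It suffices to prove
$$\Delta^2\le C\lambda^{2(m-j)}K_c(I)+\tfrac12V(I). \tag{3.11}$$
Indeed, subintervals remain $j$-small, so (3.11) can be summed over any partition. Assume $\Delta>0$.

Suppose first that $D_j(y(t),c)>\theta\Delta$ for some $t\in I$. Then $j<m$. Some subinterval containing $t$ has image of diameter exactly $\theta^2\Delta/(2\lambda)$, and this subinterval is $(j+1)$-small. The induction hypothesis gives (3.11).

Otherwise $y(I)$ lies within $\theta\Delta$ of $X_c^j$. Choose $t<t'$ with $|y(t')-y(t)|=\Delta$, and let $z\in X_c^j$ be nearest to $y(t)$. Then $D_{j-1}(z,c)\ge\lambda\Delta/(2\theta)$. Let $Y$ be the part of $X_c^j\cap\frac12B$ within $2\Delta$ of $z$.

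Take a unit linear functional $\ell$ vanishing on $T(z,c)$. By (2.2) and Lemma 2.1, $\ell(Y)$ consists of boundedly many intervals of total length $O(\theta\Delta)$. The interval $\ell(y(I))$ lies within $\theta\Delta$ of this set, so it too has length $O(\theta\Delta)$. For small $\theta$, the projection of $y(t')-y(t)$ onto $T(z,c)$ therefore has length at least $\Delta/2$. This excludes the present case when $j=0$.

Extend the unit vector along this projection to a 0-field with $\operatorname{Lip}W\lesssim\theta/(\lambda\Delta)$. Applying (3.10) on $[t,t']$ gives
$$\frac\Delta4\le\langle W(y(t)),y(t')-y(t)\rangle\le\frac{C\theta}{\lambda\Delta}\big(K_c(I)+\lambda V(I)\big).$$
The constant is independent of $\theta$, so (3.11) holds when $\theta$ is small. □

Set $\Lambda=\lambda^{2m+2}$.

**Lemma 3.4.** *Suppose that $|e-c|\le b$ on $I=[a,a']$, where $b\ge R^3$ and $b|I|\ge R^2$. Let $W$ be a 1-field at level $c$ with $\operatorname{Lip}W\le1/(\Lambda b)$, and put $w=W(y(a))$. Then*
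$$\langle w,y(a')-y(a)\rangle<0,\qquad\operatorname{diam}y(I)\le\Lambda b|w|,\qquad|I|\le\Lambda b|w|^2.$$

*Proof.* By (3.9) and Lemma 3.3, $V(I)\lesssim\lambda^{2m}b|I|$. The right side of (3.10) is thus $O(|I|/\lambda)$, so the inner product is at most $-|I|/4$. Now combine $|I|\le4|w|\operatorname{diam}y(I)$ with $(\operatorname{diam}y(I))^2\le V(I)$. □

### 3.3. Descent of the Modified Objective.

A *rise* with range $[c,c+b]$ is a time interval on which $e$ starts at $c$, ends at $c+b$, and stays between these values. Its *height* is $b$. Every closed subinterval of the range is the range of a subrise. Put $b_0=R^{3-\varepsilon/2}$.

**Lemma 3.5.** *For small $R$, there is no rise with range $[c,c+b_0]$ and $|c|\ge R^{3-\varepsilon}$.*

*Proof.* All heights and increments of $e$ used below are at least $b_0/\Lambda^{O(1)}\ge R^{3-\varepsilon/4}$. Since $e'\le CR^4$, the hypothesis $b|I|\ge R^2$ of Lemma 3.4 holds in each application.

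Call a rise of height $b$ with initial point $\bar y$ *$(j,M)$-regular* if, at every level $c'$ in its range, there is a 1-field with
$$\operatorname{Lip}W\le\frac1{Mb},\qquad|W(\bar y)|\le\frac{D_{j-1}(\bar y,c')}{Mb}. \tag{3.12}$$

**Claim.** Let $0\le j\le m$, and let $M\ge\Lambda^2$ be a fixed power of $\Lambda$. A $(j,M^5)$-regular rise of height $b$ contains a $(j+1,M)$-regular rise of height $b/M^4$.

The claim implies the lemma. By Lemma 2.3(2), the rise in the statement would be $(0,M)$-regular for any fixed power $M$ of $\Lambda$. After $m+1$ applications, (3.12) gives $W(\bar y)=0$, because $D_m=0$. This contradicts Lemma 3.4.

To prove the claim, choose definably a point $z(c')\in X_{c'}^j$ nearest to $\bar y$, and write
$$D=D_{j-1}(\bar y,c'),\qquad D'=D_j(\bar y,c'),\qquad\nu(c')=\nu(z(c'),c').$$
When $D'<D/2$, regularity and (2.3) give a 1-field $\widetilde W$ with
$$\widetilde W(z(c'))=\nu(c'),\qquad\operatorname{Lip}\widetilde W\lesssim\frac1{M^5b},\qquad|\nu(c')|\lesssim\frac D{M^5b}. \tag{3.13}$$
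Call $c'$ *far* if $D'\ge\min(D/2,\,M^2b|\nu(c')|)$, and *near* otherwise. By definability, the range contains an interval of length $\gtrsim b$ whose levels are all far or all near.

*Far levels.* At each such level, either $W$ or $\widetilde W$ has norm at most $2D'/(M^2b)$ at $\bar y$. By Lemma 3.4, the whole rise stays within $D'/2$ of $\bar y$. At every point of the rise, this field has norm at most $3D'/(M^2b)$, while the distance to $X_{c'}^j$ is at least $D'/2$. Any subrise over the far levels is therefore $(j+1,M)$-regular.

*Near levels.* Here we show that the strata move with an almost constant normal velocity, which the path cannot follow.

Let $\Omega_{c'}$ be the part of $\frac12B$ within $3M^2b|\nu(c')|$ of $z(c')$. It avoids $X_{c'}^{j-1}$ by (3.13). By (3.13) and (2.2),
$$|\widetilde W(z')-\nu(c')|\lesssim\frac{|\nu(c')|}{M^3},\qquad|\langle\nu(c'),\zeta\rangle|\lesssim\frac{|\nu(c')|\,|\zeta|}{M^3}. \tag{3.14}$$
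The first bound holds for $z'\in\Omega_{c'}$. The second holds for $\zeta\in T(z',c')$ with $z'\in\Omega_{c'}\cap X_{c'}^j$.

Lemma 3.4 shows that the rise stays within $2\Lambda b|\nu(c')|$ of $\bar y$, hence inside $\Omega_{c'}$. Together with Lemma 2.3(2), it also gives $1\lesssim|\nu(c')|\lesssim R^{-3}$. The coordinates of $\nu(\cdot)$ have boundedly many monotone pieces, so $\int|d\nu|/|\nu|\lesssim\lambda$ over those pieces. Consequently there are an interval $J$ of near levels, of length $b_1=b/M^2$, and a vector $\bar\nu\ne0$ such that
$$|\nu(c')-\bar\nu|\le|\bar\nu|/M\qquad(c'\in J).$$

Put $h=b_1|\bar\nu|$. Take a subrise $I_1$ with range $J$ and initial point $\bar y_1$. Lemma 3.4 gives $\operatorname{diam}y(I_1)\le2\Lambda h$. Define
$$\ell(z',c')=\frac{\langle\bar\nu,z'\rangle}{|\bar\nu|}-|\bar\nu|c',$$
$$Y=\big\{(z',c'):c'\in J,\ z'\in X_{c'}^j\cap\tfrac12B,\ |z'-\bar y_1|\le3\Lambda h\big\}.$$
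Points of $Y$ have $z'\in\Omega_{c'}$. A tangent vector to the stratum at such a point has the form $(\xi,s)=(s\widetilde W(z')+\zeta,s)$ with $\zeta\in T(z',c')$. By (3.14),
$$|\ell(\xi,s)|\lesssim(|\xi|+|\bar\nu|\,|s|)/M.$$
Apply Lemma 2.1 in the coordinates $(z',|\bar\nu|c')$. It shows that $\ell(Y)$ consists of at most $N$ intervals of total length $O(\Lambda h/M)=O(h/\Lambda)$, where $N$ is a constant.

For $i=0,\dots,N$, let $\hat c_i=\min J+ib_1/(2N)$, and let $t_i$ be the last time in $I_1$ at which $e=\hat c_i$. These times increase with $i$. Put $\ell_i=\ell(y(t_i),\hat c_i)$. The first inequality of Lemma 3.4, applied on $[t_i,t_{i+1}]$, and (3.14) give
$$\ell_{i+1}-\ell_i\le\frac{C\Lambda h}M-\frac h{2N}\le-\frac h{3N}.$$
Each interval of $\ell(Y)$ is thus within $h/(8N)$ of at most one $\ell_i$. Hence some $\ell_i$ is farther than $h/(8N)$ from $\ell(Y)$.

Put $b_2=b/M^4=b_1/M^2$. Changing $c'$ by at most $b_2$ changes $\ell$ by at most $h/M^2$, and $\ell$ is 1-Lipschitz in $z'$. It follows that
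$$D_j(y(t_i),c')\ge h/(9N)\qquad\text{for }c'\in[\hat c_i,\hat c_i+b_2].$$
At these levels, $|\widetilde W(y(t_i))|\le2|\bar\nu|=2h/(M^2b_2)$. The rise of height $b_2$ that starts at $t_i$ is therefore $(j+1,M)$-regular. □

**Lemma 3.6.** *With $\delta_1=\min(\delta_0,\varepsilon/(4m))$, we have $\int_{I_R}|e|\,dt\lesssim R^{\delta_1}$.*

*Proof.* By (3.7), times with $|e|\le3R^{3-\varepsilon}$ contribute $O(R^\varepsilon)$. Cover the other values of $e$ by windows $[c,c+b_0]$, where $c\in b_0\mathbf Z$ and $2R^{3-\varepsilon}\le|c|\lesssim R^2$.

For one window, let $I=[a,a']$ run from the first visit to the last. Lemma 3.5 gives $|e-c|\le2b_0$ throughout $I$. There are $O(R^2/b_0)$ windows, so those with $b_0|I|<R^2$ contribute $O(R^6/b_0^2)=O(R^\varepsilon)$ in total.

Consider any other window, and put $h=R^{\delta_1}$. Take the least $j\ge0$ with $D_j(y(a),c)\le h^{j+1}$, and a nearest point $z\in X_c^j$. Then $D_{j-1}(z,c)\ge h^j/2$. Lemma 2.3 and (2.3) give a 1-field with
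$$\operatorname{Lip}\widetilde W\lesssim\frac1{|c|h^j},\qquad|\widetilde W(y(a))|\lesssim|c|^{\delta_0-1}+\frac h{|c|}\lesssim\frac h{|c|}.$$
Since $b_0/(|c|h^j)\le R^{\varepsilon/4}$, Lemma 3.4 applies with $b=2b_0$. The window contributes
$$O(|c|\,|I|)=O(\Lambda h^2b_0/|c|).$$
The sum over all such windows is $O(\Lambda\lambda h^2)=O(h)$. □

### 3.4. Global Convergence and Identification.

*Proof of Proposition 3.1.* By (3.6), (3.7) and the Cauchy–Schwarz inequality,
$$\int_{I_R}R|v|\,dt\lesssim R^2|I_R|^{1/2}+R^3|I_R|\lesssim R^\varepsilon.$$
Together with Lemma 3.6, this gives $K_c(I_R)\lesssim R^{\delta_1}$ at the level $c=R^3$. Lemma 3.3 yields $\operatorname{diam}y(I_R)\lesssim R^{\delta_1/3}$. The step that leaves the stage has length $O(R)$. Sum these bounds over powers of two $R\le2\sqrt{\rho_0}$, and add the length of the terminal phase. □

A critical point $x^*$ of (1.1) is nondegenerate in the sense of [18] when $|\nabla_if(x^*)|<\tau$ for all $i\in\mathcal I$ with $x_i^*=0$. Its active manifold $\mathcal M$ is locally the subspace on which these components vanish.

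**Theorem 3.7.** *Consider a run of order $p\in(0,5)$ with $Q_k=Q$ and $\mu_k=\mu>0$ for all large $k$. Let $x^*$ be an accumulation point near which $f$ is analytic. Then $x^*$ is critical. If it is nondegenerate, as it always is when $P=0$, then $x^k\to x^*$ and $x^k\in\mathcal M$ for all large $k$.*

*Proof.* We have $\phi_\tau(x^k)\downarrow\phi_\tau(x^*)$, so $d^k\to0$. We may therefore increase $p$ and assume $4<p<5$. The iteration map is continuous near $x^*$ and fixes $x^*$, so $x^*$ is critical.

By nondegeneracy and the soft-thresholding formula, the map sends a neighborhood of $x^*$ into $\mathcal M$. On $\mathcal M$ near $x^*$, it is the unit gradient step for the analytic function
$$\psi=\big(\phi_\tau|_{\mathcal M}-\phi_\tau(x^*)\big)/\mu .$$
Apply Proposition 3.1 to $\psi$, with $x^*$ as origin and $\gamma=1/\mu$.

Let $\eta>0$ be smaller than the radius of $U$. Choose $k$ so large that $x^k\in\mathcal M$ lies within $\eta/3$ of $x^*$, all subsequent steps are shorter than $\eta/3$, and the diameter bound of the proposition is below $\eta/3$. While the iterates remain in $U$, they stay within $2\eta/3$ of $x^*$. The next iterate then also lies in $U$. By induction, all later iterates are within $\eta$ of $x^*$. □

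## 4. Examples of Nonconvergence.

Both examples have $P=0$. It suffices to construct them with $\mu=1$ and decrease at least $\gamma|d|^p$ for some $\gamma>0$. Indeed, the function $\mu s^2f(x/s)$ has iterates $sx^k$ under damping $\mu$, and these satisfy (1.3) once $s^{p-2}\le\mu\gamma$.

No step is rejected in either example. The damping rule implemented in [18, Section 5.2] therefore produces these runs when it starts from $\mu=\mu_{\min}$.

### 4.1. Full Relaxation.

**Theorem 4.1.** *For every $\mu>0$ there is a bounded run of order 5 in $\mathbf R^7$, with $P=0$, $Q_k=Q$ and $\mu_k=\mu$, whose accumulation points form a circle. The objective is analytic on an open set containing the closure of the run.*

*Proof.* Use coordinates $(z_1,z_2,z_3,t)\in\mathbf C^3\times\mathbf R$. The variable $z_1$ will oscillate with amplitude of order $t$ along a slowly turning axis, and will drive $z_3$ around the unit circle at speed of order $t^3$. Put
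$$t_+=t-t^4,\qquad r_1(t)=2t(1-t^2),\qquad r_2(t)=t,\qquad r_3(t)=1,$$
and write $r_j^+=r_j(t_+)$ and $q=r_1r_1^+/2=2t^2+O(t^4)$.

We first choose the rotation angles. By the implicit function theorem, the equation
$$2\sqrt{1-s}\,\sqrt{1-q^2s}-q(1-2s)=2(1-t^2)(1-t_+^2) \tag{4.1}$$
has an analytic solution $s(t)=2t^2+O(t^4)$ near $t=0$. Hence there are analytic functions
$$A(t)=\sqrt2\,t+O(t^3),\qquad\omega(t)=2\sqrt2\,t^3+O(t^5)$$
with $\sin^2A=s$ and $\sin\omega=q\sin A$. Multiplying (4.1) by $tt_+\sin A$ gives $tt_+\sin(2A-\omega)=\sin\omega$. Set
$$(\alpha_1,\alpha_2,\alpha_3)=(\pi+A,\ 2A-\omega,\ -\omega),\qquad(n_1,n_2,n_3)=(2,-1,1).$$
Then
$$r_jr_j^+\sin\alpha_j=-n_j\sin\omega\quad(j=1,2,3),\qquad\sum_jn_j\alpha_j=2\pi. \tag{4.2}$$

Define
$$\kappa=\frac{\sin\omega}{r_1^2r_2},\qquad h_j=\frac12\Big(1-\frac{r_j^+}{r_j}\cos\alpha_j\Big),\qquad h_0'=t^4+\sum_{j=1}^3h_j\,(r_j^2)',\quad h_0(0)=0.$$
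These functions extend analytically to $t=0$. Since $h_1(0)=1$ and $h_2(0)=0$, we have $h_0'(t)=8t+O(t^2)$. Our objective is
$$f=\kappa(t)\operatorname{Im}(z_1^2\bar z_2z_3)+\sum_{j=1}^3h_j(t)\big(|z_j|^2-r_j(t)^2\big)+h_0(t).$$

For small $t_0>0$, consider the set
$$\Gamma=\big\{0<t\le t_0,\quad|z_j|=r_j(t)\ (j=1,2,3),\quad z_1^2\bar z_2z_3>0\big\}.$$
On $\Gamma$ we have $\partial_tf=t^4$. The function $\operatorname{Im}(z_1^2\bar z_2z_3)$ has zero radial derivative in $z_j$ there, and angular derivative $n_jr_1^2r_2$. A unit gradient step therefore sends $t$ to $t_+$ and $z_j$ to
$$z_j\Big(1-2h_j-i\,\frac{n_j\sin\omega}{r_j^2}\Big)=z_j\,\frac{r_j^+}{r_j}\,e^{i\alpha_j},$$
where we used (4.2). The last identity in (4.2) shows that the new point lies in $\Gamma$.

On $\Gamma$ we have $f=h_0(t)$, so the decrease is $(8+o(1))t^5$. The step has length $(4+o(1))t$. For small $t_0$, the decrease is thus at least $|d|^5/200$.

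Finally, $t_k\sim(3k)^{-1/3}$. Hence $z_1$, $z_2$ and $t$ tend to zero, while $z_3$ turns clockwise through angles $\omega(t_k)\asymp1/k$. These angles tend to zero and have infinite sum, so $z_3$ accumulates at every point of the unit circle. □

### 4.2. Alternating Relaxation Sets.

**Theorem 4.2.** *For every $p>2$ and $\mu>0$ there are a nonnegative polynomial on $\mathbf R^5$ and two overlapping relaxation sets covering $Q$ with the following property. From a nonempty open set of starting points, alternating between the two sets with damping $\mu$ produces a bounded run of order $p$ that does not converge.*

*Proof.* Choose an even $q\ge4$ with $p(q-1)\ge2q+2$. For $x,y\in\mathbf R^2$ and $t\in\mathbf R$, put
$$h=x^Ty,\qquad\xi=|x|^2-1,\qquad\eta=|y|^2-1,\qquad a(t)=\Big(1-\frac{2q-1}8\,t^q\Big)^2,$$
and let
$$f=a(t)h^2+\frac{\xi^2+\eta^2}8+\frac{t^{q+2}}{q+2}.$$
Relax $(x,t)$ and $(y,t)$ alternately. Start in the nonempty open set
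$$0<t<t_0,\qquad t^q<|h|<t^{q-1},\qquad|\xi|<2t^{q+1},\qquad|\eta|<t^{q+1}, \tag{4.3}$$
where $t_0$ is small. The first step gives $x^+=(1-\xi/2)x-2a(t)hy$, and
$$\begin{aligned}
t^+&=t\big(1-t^q+O(t^{q+1})\big),\\
h^+&=-h\big(1-(q-\tfrac12)t^q+O(t^{q+1})\big),\\
\xi^+&=O(\xi^2+h^2)=O(t^{2q-2}).
\end{aligned}$$
Thus $|h|/t^q$ increases and $|h|/t^{q-1}$ decreases. Conditions (4.3) hold again with $x$ and $y$ interchanged, so the estimates apply at every step.

The term $a(t)h^2$ decreases, because $a(t^+)/a(t)=1+O(t^{2q})$. The second term of $f$ increases by at most $O(t^{4q-4})=o(t^{2q+2})$. The last term decreases by $(1+o(1))t^{2q+2}$. Since $|d|=O(t^{q-1})$, the total decrease is at least $\gamma|d|^p$ for some $\gamma>0$.

The sign of $h$ is the same at all $x$-steps. Also, $\det(x,y)^2=|x|^2|y|^2-h^2$ stays close to 1, and the steps are small, so $\det(x,y)$ keeps its sign. The identity
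$$\det(x,x^+)=-2a(t)h\det(x,y)$$
shows that every $x$-step turns $x$ in the same direction, through an angle $\gtrsim t^q$. The recursion for $t$ gives $t_k^q\asymp1/k$. The angles therefore tend to zero and have infinite sum, and $x$ accumulates on the whole unit circle. □

For the cubic test, one may take $q=6$. We do not know whether the example of Theorem 4.1 can also be made polynomial.

## Appendix A. Proof of Lemma 2.3.

We obtain uniformity in $c$ by placing all levels in one cone. The map $\pi(z,c)=(cz,c)$ is a diffeomorphism for $c\ne0$, and it preserves the two subspaces in (2.1). Apply Theorem 2.2 in a ball of $\mathbf R^{m+1}$ to the origin, the $c$-axis, these two subspaces, and the image under $\pi$ of the piece $|(y,u,c)|\le a$ of the first set in (2.1), with $a>0$ small.

Our strata are the preimages under $\pi$ of the resulting strata, restricted to $z\in B$ and $0<|c|<c_0$. Part 1 holds for small $c_0$. A tangent vector $(\xi,\sigma)$ at $\pi(z,c)$ pulls back to
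$$\big((\xi-\sigma z)/c,\ \sigma\big). \tag{A.1}$$

*Part 2.* Take the field $(0,c)$ on the axis near the origin, cut off so that it vanishes on $S^0$. Extend it to a Lipschitz tangent field $G$. Then
$$|G(\pi(z,c))-(0,c)|\le C|c|\,|z|\le|c|/2$$
if $B$ and $c_0$ are small. We arrange this for $|c|<2c_0$.

Divide $G$ by its last component to obtain a field $\bar G$ on this cone. It is bounded, locally Lipschitz, and has last component 1. Its Lipschitz constant on the slice at height $c$ is $O(1/|c|)$. Pulling it back by (A.1) proves part 2.

*Part 3.* For $j=0$ we have $T(z,c)=\{0\}$, so let $j\ge1$. Put $h=\operatorname{dist}(\pi(z,c),S^j)$. We first show that
$$h\gtrsim|c|\,D_{j-1}(z,c). \tag{A.2}$$
This is immediate if $h/|c|$ is bounded below, because $D_{j-1}(z,c)\le|z|$. Otherwise, start from a nearest point of $S^j$ and follow $\pm\bar G$ to height $c$. This takes time at most $h$, so the curve has length $O(h)$. It stays in the cone because $z\in\frac12B$. It also stays in the closed set $S^j$, since the field is locally Lipschitz and tangent to the strata. Its endpoint proves (A.2).

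Prescribe the value $(c\zeta,0)$ at $\pi(z,c)$ and the value zero on $S^j$. Theorem 2.2 gives a tangent extension $A$ with Lipschitz constant
$$L\lesssim|c|\,|\zeta|/h\lesssim|\zeta|/D_{j-1}(z,c).$$
Its last component $A_{m+1}$ is $O(L|c|)$ on the slice. Hence $A-A_{m+1}\bar G$ is tangent, has last component zero, and is $O(L)$-Lipschitz on the slice. Its pullback is the required 0-field.

*Part 4.* By part 2, $\sup_z|\nu(z,c)|$ is finite. Choose a definable curve $z(c)$ along which $|\nu|$ is at least half this supremum. For small $c$ of either sign, the curve $(z(c),c)$ is $C^1$ and lies in a single stratum. Therefore $|\nu(z(c),c)|\le|z'(c)|$. Since $z(c)$ is bounded, its Puiseux expansion gives $|z'(c)|\lesssim|c|^{\delta_0-1}$ for some $\delta_0>0$. □

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

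[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[3] G. C. Bento, B. S. Mordukhovich, T. S. Mota, and Yu. Nesterov, *Convergence of descent optimization algorithms under Polyak–Łojasiewicz–Kurdyka conditions*, arXiv:2407.00812.

[4] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.

[5] J. Bolte, S. Sabach, and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Math. Program., 146 (2014), pp. 459–494.

[6] E. Chzhen and S. Schechtman, *On convergence rates of subgradient descent on semialgebraic functions*, arXiv:2604.17060.

[7] A. Damian, E. Nichani, and J. D. Lee, *Self-stabilization: The implicit bias of gradient descent at the edge of stability*, ICLR, 2023.

[8] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

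[9] L. Lai and M. Song, *On the diameter of subgradient sequences in o-minimal structures*, preprint, 2025.

[10] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES notes, 1965.

[11] L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, and R. Vidal, *Convergence rates for gradient descent on the edge of stability for overparametrised least squares*, NeurIPS, 2025; arXiv:2510.17506.

[12] C. M. Marcus and R. M. Westervelt, *Dynamics of iterated-map neural networks*, Phys. Rev. A, 40 (1989), pp. 501–504.

[13] T. Mostowski, *Lipschitz equisingularity*, Dissertationes Math., 243 (1985).

[14] A. Parusiński, *Lipschitz properties of semi-analytic sets*, Ann. Inst. Fourier, 38 (1988), pp. 189–213.

[15] A. Parusiński, *Lipschitz stratification of subanalytic sets*, Ann. Sci. École Norm. Sup., 27 (1994), pp. 661–696.

[16] M. J. D. Powell, *On search directions for minimization algorithms*, Math. Program., 4 (1973), pp. 193–201.

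[17] E. Regis and S. Chewi, *Rod flow: A continuous-time model for gradient descent at the edge of stability*, preprint, 2026.

[18] S. J. Wright, *Accelerated block-coordinate relaxation for regularized optimization*, SIAM J. Optim., 22 (2012), pp. 159–186.

[19] L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math., 67 (1936), pp. 251–282.
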